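# The Price of Keeping Pace: The Optimal Regret–Violation Trade-off under Drifting Losses and Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in dimension $d$ over $T$ rounds, where the losses and constraints have total variations $V_f$ and $V_g$ and the learner sees one loss gradient per round. Existing dynamic regret bounds for time-varying constraints depend on the path length of the constrained minimizers. This length can be linear in $T$ even for a fixed loss and $V_g=1$. We show that it conceals a trade-off, which we determine up to logarithmic factors whenever $d\ge\max\{4,\ln T\}$. Without the Slater condition, keeping the hard violation at order $kV_g$ adds regret of order $T/\sqrt{k}$ if $k<d$, and $T\sqrt d/k^2$ if $k\ge d$. In particular, violation $O(V_g)$ forces linear regret. Our algorithm, Cautious Cutting Planes, attains the trade-off without knowing $V_f$ or $V_g$. The characterization is also tight in the loss variation, the strong convexity modulus and the Slater margin.

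## 1 Introduction

In Online Convex Optimization (OCO) with time-varying constraints, a learner commits to a decision before seeing the current loss and constraint. Two demanding criteria are the *dynamic regret*, measured against each round's constrained minimizer, and the *hard violation*, in which slack in one round cannot repay excess in another.

Wang, Yan, and Liu (2025) asked whether both can shrink as the losses and constraints become stationary. Their algorithm COLDQ observes one loss gradient and the whole constraint function in each round. It has regret $O(\sqrt{T(1+P)})$ and violation $O(1+V_g)$, where $P$ is the path length of the constrained minimizers. It needs no Slater condition.

However, $P$ does not measure only the dynamics of the loss. On $[-\frac12,\frac12]$, take a constant loss and $g_t(x)=(\frac12-(-1)^tx)/T$. Then $V_g\le1$ but $P=T-1$. So the regret bound can be vacuous when the functions barely change. This leaves a basic question: *which pairs of regret and violation are achievable when all we know is that the losses and constraints vary little?*

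**Contributions.**

- We prove that the two criteria conflict. For $d\ge\max\{4,\ln T\}$, every algorithm with violation $O(1+V_g)$ has regret $\Omega(T)$ on an instance with a fixed loss, one affine constraint and $V_g\le1$.
- We propose Cautious Cutting Planes with a multiplicative Queue (CCP-Q). For any chosen $k\ge1$, it has violation $\tilde O(k(1+V_g))$ and a regret bound that depends on neither $V_g$ nor $P$.
- We quantify the value of the Slater condition. With margin $\rho$, a direct variant (CCP-D) has violation at most $1+V_g$, and the constraint drift costs as much regret as a loss drift of $V_g/\rho$.
- We prove matching lower bounds for all randomized algorithms, for both convex and strongly convex losses.

Tables 1 and 2 summarize the bounds. The notation $\tilde O$ hides only powers of $\log T$.

| Reference | Dynamic regret | Hard violation |
|---|---|---|
| Guo et al. (2022), common feasible point | $O(\sqrt T(1+P))$ | $O(T^{3/4})$ |
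| Supantha and Sinha (2025) | $O(\sqrt{T(1+P)})$ | $O(\sqrt{T(1+P)})$ |
| Wang, Yan, and Liu (2025) | $O(\sqrt{T(1+P)})$ | $O(1+V_g)$ |
| CCP-Q (this work) | $\tilde O(\Gamma+\Psi(V_f)+Tr_\mu(k))$ | $\tilde O(k(1+V_g))$ |
| CCP-D (this work) | $\tilde O(\Gamma+\Psi(V_f)+\Psi(V_g/\rho))$ | $1+V_g$ |

*Table 1: Bounds for time-varying constraints.*

| Quantity | Convex ($\mu=0$) | Strongly convex ($\mu=1$) |
|---|---|---|
| $r_\mu(k)$, $k<d$ | $1/\sqrt k$ | $1/k$ |
| $r_\mu(k)$, $k\ge d$ | $\sqrt d/k^2$ | $d/k^4$ |
| $\Gamma$ | $\sqrt{\min\{d,T\}}$ | $\log(2\min\{d,T\})$ |
| $\Psi(V)$, $V\le T$ | $\min\{T^{2/3}V^{1/3},\ dV+d^{1/6}T^{1/3}V^{2/3}\}$ | $\min\{\sqrt{TV},\ dV+d^{1/5}T^{1/5}V^{4/5}\}$ |

*Table 2: The rate functions of Section 3.3, up to universal constants.*

## 2 Related Work

### 2.1 OCO with Fixed Constraints

Besbes, Gur, and Zeevi (2015) introduced the variation budget $V_f$. For noisy gradients they obtained the minimax rates $T^{2/3}V_f^{1/3}$ and, under strong convexity, $\sqrt{TV_f}$. Zhang et al. (2018) reached these rates up to logarithms without knowing $V_f$. If the whole loss is revealed, $O(1+V_f)$ is possible. Yang et al. (2016) studied the intermediate case of exact gradients, with bounds in terms of path length.

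### 2.2 OCO with Time-Varying Constraints

Against a fixed point that is always feasible, Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ hard violation. Balasundaram, Mahendran, and Vaze (2026) and Sarkar and Chakrabartty (2026) refine this line using the geometry of nested feasible sets. The dynamic regret bounds of Chen, Ling, and Giannakis (2017) and of the prior works in Table 1 all involve a path length. Si Salem (2026) also treats loss variation, for finite-armed bandits under the Slater condition.

**Comparisons.**

- Our bounds and the path-length bounds do not imply each other. Our lower bound is consistent with the guarantee of COLDQ, because its instances have long paths.
- For fixed constraints, the first entry of each minimum in Table 2 recovers a known upper bound. The second entry improves on it when $d$ is moderate.
- We borrow several tools. Gaussian centroids of padded bodies come from Bubeck et al. (2020). Exponential multipliers, combined with the fact that regret is at least $-T$, come from Sinha and Vaze (2024). Enforcing the previous constraint and paying for its change follows COLDQ. Our short steps are related to Cutkosky (2019) and to the asymmetric price search of Kleinberg and Leighton (2003). The part $k<d$ of our lower bound builds on the hidden-sign construction of Nemirovski and Yudin (1983).

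## 3 Constrained Online Convex Optimization

In round $t=1,\dots,T$, with $T\ge2$, the learner picks $x_t$ in a known set $\mathcal X\subset\mathbb R^d$. It then observes one subgradient $\nabla f_t(x_t)$ and the function $g_t$. This is the feedback used by COLDQ.

### 3.1 Assumptions

**Assumption 1.** *The set $\mathcal X$ is compact and convex, with diameter at most $1$.*

**Assumption 2.** *Each $f_t$ is $1$-Lipschitz, $|f_t|\le1$, and the observed subgradients have norm at most $1$. The function $f_t-\mu\|\cdot\|^2$ is convex for a known $\mu\in[0,1]$.*

**Assumption 3.** *Each $g_t$ is convex and continuous, $|g_t|\le1$, and $K_t=\{x\in\mathcal X:g_t(x)\le0\}$ is nonempty.*

An instance has *Slater margin* $\rho\in[0,1]$ if $\min_{\mathcal X}g_t\le-\rho$ for all $t$. Thus $\rho=0$ imposes nothing. To handle $N$ constraints, take their maximum. This does not increase the variation and changes the violation by a factor of at most $N$.

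### 3.2 Performance Metrics

With $x_t^\star\in\arg\min_{K_t}f_t$, define
$$\mathrm{REG}=\sum_{t=1}^T\big[f_t(x_t)-f_t(x_t^\star)\big],\qquad \mathrm{VIO}=\sum_{t=1}^T[g_t(x_t)]_+ .$$

### 3.3 Variation Measures

We measure both sequences in the supremum norm on $\mathcal X$:
$$V_f=\sum_{t=2}^T\|f_t-f_{t-1}\|_\infty,\qquad V_g=\sum_{t=2}^T\|g_t-g_{t-1}\|_\infty .$$
(Wang, Yan, and Liu use $V_g$ for the growth exponent of the second sum.) For real $k\ge1$, put
$$r(k)=\begin{cases}k^{-1/2},&k<d,\\ \sqrt d\,k^{-2},&k\ge d,\end{cases}\qquad r_\mu(k)=\min\{r(k),\,r(k)^2/\mu\},$$
with $r_0=r$, and
$$\Gamma=\sum_{j=1}^Tr_\mu(j),\qquad \Psi(V)=\inf_{k\ge1}\{Tr_\mu(k)+kV\}.$$
The function $r_\mu$ is nonincreasing and $r_\mu(1)=1$. The function $\Psi$ is nondecreasing and concave, with $\Psi(V)\ge V$. Hence it is subadditive.

Let $\mathrm{REG}'=\sum_{t=2}^T[f_t(x_t)-f_t(x_{t-1}^\star)]$ and $\chi_t=[g_{t-1}(x_t)]_+$. Shifting indices gives
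$$\mathrm{REG}\le2+V_f+\mathrm{REG}',\qquad \mathrm{VIO}\le1+V_g+\sum_{t=2}^T\chi_t. \tag{1}$$
A learner that saw all of $f_{t-1}$ could play $x_{t-1}^\star$ and make $\mathrm{REG}'$ and every $\chi_t$ zero. The trade-off below is therefore caused by gradient feedback.

## 4 Cautious Cutting Planes (CCP)

### 4.1 Tracking a Moving Set

We first solve an auxiliary problem. Let $D=d+1$, and let $\mathcal Z\subset\mathbb R^D$ be compact and convex with diameter at most $1$. In each of at most $T$ rounds, the learner is shown a nonempty compact convex set $E_t\subseteq\mathcal Z$ and plays $z_t\in E_t$. It then sees a subgradient at $z_t$, of norm at most $1$, of a convex $1$-Lipschitz function $F_t$ on $\mathcal Z$.

Write $\phi_t=\min_{E_t}F_t$. We assume that some minimizer $u_t$ satisfies
$$\mu\|z-u_t\|^2\le7\,(F_t(z)-\phi_t)\qquad\text{for all }z\in E_t. \tag{2}$$
With $d_H$ the Hausdorff distance, the variation of this problem is
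$$W=\sum_t\big(\|F_{t+1}-F_t\|_\infty+d_H(E_{t+1},E_t)\big).$$

### 4.2 Algorithm Intuition

An ordinary cutting-plane method plays the center of its search region, which may be a poor decision. CCP keeps an *anchor* and moves only a fraction $\beta$ of the way from it toward the center. If the slope there is negative enough, the anchor advances. Otherwise the gradient cuts off the center, at a cost of about $\beta$ times the depth of the cut.

The depths in one search sum to $\tilde O(\sqrt d)$. With $\beta=1/k$, a search lasting $k\ge d$ rounds therefore costs about $\sqrt d/k^2$ per round.

Since the drift is unknown, we run one search for each accuracy $\gamma$, all with the same anchor. Each search starts slowly and speeds up only after making progress, so false alarms are cheap.

### 4.3 The CCP Algorithm

Let $L=\lceil\log_2T\rceil$ and $J=L+4$. Time is divided into *turns* of $J$ rounds. The turns are assigned cyclically to the $L$ scales $\gamma\in\{2^{-3},\dots,2^{-L-2}\}$. Scale $\gamma$ has parameters
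$$R=\min\{1,8\sqrt{\gamma/\mu}\},\qquad M=\min\{d,R^2/\gamma^2\},\qquad \ell=(R\sqrt M/\gamma)^{1/2},$$
with $R=1$ if $\mu=0$. Note that $R\ge\gamma$, $M\ge1$ and $1\le\ell\le1/\gamma$.

Each scale keeps a center $c$, a convex set $B$ and a speed $v$. The *mass* and *centroid* of $B$ refer to the density $\exp(-D\|u-c\|^2/(2R^2))$. Let $\mathbb B$ be the unit ball of $\mathbb R^D$, let $\Pi$ denote Euclidean projection, and set $\tau=e^{-D}\operatorname{vol}(\frac\gamma4\mathbb B)$.

**Algorithm 1 (CCP).** Start from any anchor $p\in\mathcal Z$. In a turn of scale $\gamma$, let $E$ be the set shown in its first round.

1. Set $p\leftarrow\Pi_E(p)$. Unless this is the scale's first turn, set $B\leftarrow B\cap(E+\frac\gamma2\mathbb B)$.
2. If this is the scale's first turn, or $B$ has mass less than $\tau$, or $\|p-c\|>3R$, open a new *epoch*:
$$c\leftarrow p,\qquad B\leftarrow(c+2R\mathbb B)\cap(E+\tfrac\gamma2\mathbb B),\qquad v\leftarrow1/T.$$
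3. Let $\bar y$ be the centroid of $B$. For the rest of the turn, fix
$$y=\Pi_E(\bar y),\qquad \beta=v^5/(2\ell),\qquad p(\theta)=p+\theta(y-p).$$
To *probe* $\theta$ in round $t$, play $\Pi_{E_t}(p(\theta))$, receive the subgradient $G(\theta)$, and set $s(\theta)=\langle G(\theta),y-p(0)\rangle$. The probe *succeeds* if $s(\theta)\le-\gamma$.
4. Probe $\beta$. On success, **advance**: set $p\leftarrow p(\beta)$ and $v\leftarrow\min\{2v,v+1/\ell,1\}$. Fill the turn by probing $0$ and ignoring the answers.
5. On failure, **cut**. Starting from $[\theta^-,\theta^+]=[0,\beta]$, probe the midpoint $J-1$ times. The midpoint replaces $\theta^-$ on success and $\theta^+$ on failure. Let $\theta^*$ be the probe of this turn with the largest slope $s^*$. Set
$$B\leftarrow B\cap\{u:\langle G(\theta^*),u-p(\theta^*)\rangle\le-2\gamma\},\qquad p\leftarrow p(\theta^-).$$

A ball of radius $\gamma/4$ centered within $R$ of $c$ has mass at least $\tau$. In particular, $B$ has mass at least $\tau$ in step 3.

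### 4.4 Multiplicative Virtual Queue

Both variants below play arbitrarily in round 1 and run CCP from round 2 on.

**CCP-D** uses $\mathcal Z=\mathcal X\times\{0\}$, $E_t=K_{t-1}\times\{0\}$ and $F_t(x,0)=f_t(x)$.

**CCP-Q** adds a slack coordinate, which creates a Slater margin. Write $z=\frac12(x,q)$, let $\mathcal Z=\frac12(\mathcal X\times[0,1])$, and set
$$F_t(z)=\tfrac14(f_t(x)+q),\qquad E_t=\{z\in\mathcal Z:\ Q_t[g_{t-1}(x)]_+\le q\}.$$
When CCP plays $\frac12(x_t,q_t)$, the learner plays $x_t$. Given $k\ge1$, let $\lambda=4Ak$, with $A$ from Theorem 1. Let $\delta_t=\|[g_t]_+-[g_{t-1}]_+\|_\infty\le1$. The queue is
$$Q_2=\frac1\lambda,\qquad Q_{t+1}=Q_t\Big(1+\frac{\chi_t}{4\lambda}-\frac{\delta_t}2\Big). \tag{3}$$
It stays positive, grows with the violation, and drains with the observed constraint drift.

## 5 Performance Bounds of CCP

### 5.1 Preliminary Analysis

Repeat the last pair $(F_t,E_t)$ as needed to complete the final turn and begin another. This adds no variation. For turn $i$, let $F^i,E^i,\phi^i$ refer to its first round, and let $\omega_i$ be the variation from that round to the first round of turn $i+1$. Let $p_i$ be the anchor after step 1, with *gap* $\Delta_i=F^i(p_i)-\phi^i\in[0,1]$.

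Define the *progress* $\pi_i$ and *overshoot* $o_i$ by $(\pi_i,o_i)=(\gamma\beta,0)$ for an advance and $(\pi_i,o_i)=(0,\beta[s^*]_+)$ for a cut.

**Lemma 1.** *For a turn $i$ of scale $\gamma$:*

*(a) each of its rounds has $F_t(z_t)-\phi_t\le\Delta_i+o_i+4\omega_i$;*

*(b) $\Delta_{i+1}\le\Delta_i-\pi_i+4\omega_i$;*

*(c) if its cut removes a point within $\gamma/4$ of some $u\in\mathcal Z$, then $\Delta_{i+1}\le F^i(u)-\phi^i+3\gamma+6\omega_i$.*

**Lemma 2.** *An epoch has $O(LM)$ cuts, whose slopes satisfy $\sum[s^*]_+=O(L\gamma\ell^2)$. It has at most $L+\ell$ advances made at speed $v<1$.*

The *span* of an epoch consists of the turns, of all scales, from its opening until just before the next epoch of its scale opens. An epoch of scale $\gamma$ is *active* if some turn in its span has $4\gamma<\Delta_i\le8\gamma$.

**Lemma 3.** *At most $2+12W/\gamma$ epochs of scale $\gamma$ are active.*

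**Lemma 4.** *For every scale and every $\kappa\ge1$, either $\gamma\le64r_\mu(\kappa)$, or both $\max\{M,\ell\}\le\kappa$ and $\gamma(\ell/\kappa)^4\le64r_\mu(\kappa)$.*

Together these give the tracking guarantee.

**Theorem 1.** *There is a universal constant $C\ge1$ such that, with $A=CL^4$, CCP satisfies*
$$\sum_t[F_t(z_t)-\phi_t]\le A\,(\Gamma+\Psi(W)).$$

CCP is deterministic, so the bound also holds when $F_t$ and $E_t$ depend on its earlier decisions.

### 5.2 Bounding Dynamic Regret

The coefficients in (3) are chosen so that the queue's drift pays for the motion of $E_t$.

**Lemma 5.** *Under Assumptions 1–3, CCP-Q satisfies*
$$\mathrm{REG}'+3\lambda(Q_{T+1}-Q_2)\le4A\big(\Gamma+\Psi(V_f)+Tr_\mu(k)\big).$$

**Theorem 2.** *Under Assumptions 1–3, CCP-Q has*
$$\mathrm{REG}\le O(L^4)\big(\Gamma+\Psi(V_f)+Tr_\mu(k)\big).$$
*With Slater margin $\rho>0$, CCP-D has*
$$\mathrm{REG}\le O(L^4)\big(\Gamma+\Psi(V_f)+\Psi(V_g/\rho)\big).$$
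*If $V_g=0$, the last term disappears and no margin is needed.*

### 5.3 Bounding Hard Constraint Violation

**Theorem 3.** *Under Assumptions 1–3, CCP-Q has $\mathrm{VIO}\le O(L^4)\,k\,(V_g+L)$, and CCP-D has $\mathrm{VIO}\le1+V_g$.*

### 5.4 Lower Bounds

The next bounds hold even if the learner also sees $f_t(x_t)$ and knows all the constraints in advance.

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $d\ge4$, $\eta=T^{-10/d}/8$, $k\in[1,T]$, $V>0$ and $\mu,\rho\in[0,1]$. For every randomized algorithm, there are instances satisfying Assumptions 1–3 as follows.*

*(a) If $kV\le T$, there is one with a fixed loss, a single affine constraint, Slater margin $\rho$ and $V_g\le V$, on which*
$$\mathbb E\,\mathrm{VIO}\ge c\eta kV\qquad\text{or}\qquad\mathbb E\,\mathrm{REG}\ge c\eta^2\min\{Tr_\mu(k),\,kV/\rho\}.$$

*(b) There is one with $g_t\equiv-1$ and $V_f\le V$, on which $\mathbb E\,\mathrm{REG}\ge c\eta^2\min\{Tr_\mu(k),kV\}$.*

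*(c) There is one with $g_t\equiv-1$ and $V_f=0$, on which $\mathbb E\,\mathrm{REG}\ge c\eta^2k\,r_\mu(k)$.*

Here and below, a positive number divided by $\rho=0$ is $\infty$, and $\Psi(\infty)=\infty$.

### 5.5 Regret and Constraint Violation Bounds

**Corollary 1 (Optimal Trade-off).** *Fix $\mu,\rho\in[0,1]$, budgets $V_f\in[0,T]$ and $V_g\in[1,T]$, and $k\in[1,T/V_g]$. Consider all instances within these budgets that have Slater margin $\rho$. Let*
$$\mathcal R(k)=\Gamma+\Psi(V_f)+\min\{Tr_\mu(k),\ \Psi(V_g/\rho)\}.$$

*(i) One of CCP-Q and CCP-D has violation $\tilde O(kV_g)$ and regret $\tilde O(\mathcal R(k))$ on all these instances.*

*(ii) Let $d\ge\max\{4,\ln T\}$. For a universal $c'>0$, any algorithm with expected violation at most $c'kV_g$ on all these instances has expected regret at least $c'\mathcal R(k)/L$ on one of them.*

Thus the trade-off curve is determined up to a polylogarithmic factor in each coordinate. The three terms of $\mathcal R(k)$ are the costs of the initial search, the loss drift and the constraint drift.

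**Remark.** Take a fixed loss, $V_g=1$ and $\rho=0$, and require regret $\tilde O(\sqrt T)$. If $d\ge\ln T$ is polylogarithmic in $T$, the optimal violation is $\tilde\Theta(T^{1/4})$ for $\mu=0$ and $\tilde\Theta(T^{1/8})$ for $\mu=1$. If $d>T$ and $\mu=0$, it is $\tilde\Theta(T)$.

## 6 Conclusions

With gradient feedback and no Slater margin, regret and violation cannot both keep pace with the variation of the functions. Corollary 1 gives the exchange rate between them.

Two limitations remain. First, our guarantees concern information: we assume that projections, Gaussian masses and centroids, and $\delta_t$ are computed exactly, and we do not bound the running time. Second, for $4\le d<\ln T$ the lower bounds lose a factor $T^{O(1/d)}$. The exact exponents in each constant dimension remain open.

# Appendix

## A Auxiliary Lemmas

**Lemma 6.** *Let $Y$ have density proportional to $e^{-\alpha\|u-c\|^2/2}$ on a convex body. For $\|G\|\le1$ and $h>0$,*
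$$\Pr[\langle G,Y-\mathbb EY\rangle\le-h]\le\min\{1-1/e,\ e^{-\alpha h^2/2}\}.$$

The first bound is Grünbaum's inequality for log-concave measures (Lovász and Vempala 2007). The second is Gaussian concentration for strongly log-concave measures (Ledoux 2001).

**Lemma 7.** *Let $g,g'$ be continuous convex functions on a compact convex set of diameter at most $1$, each with minimum at most $-\rho<0$. Then $d_H(\{g\le0\},\{g'\le0\})\le\|g-g'\|_\infty/\rho$.*

*Proof:* Let $\delta=\|g-g'\|_\infty$ and $g(x)\le0$. Move $x$ a fraction $\delta/(\delta+\rho)$ of the way to a minimizer of $g'$. By convexity, $g'\le0$ at the new point. The other direction is symmetric. ∎

For the next lemma, a vector $\xi\in[0,1]^m$ is hidden. A query $(\psi,y)\in[0,1)\times[0,1]^m$ has cost $\varphi=[\|y-\xi\|_\infty-\psi]_+$. The answer reveals $\varphi$. If $\varphi>0$, it also reveals the smallest index $i$ attaining the norm and the sign of $y_i-\xi_i$. The query is a *hit* if $\psi+\varphi\le1/100$, which implies $\|y-\xi\|_\infty\le1/100$.

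**Lemma 8.** *Consider any strategy that makes at most $N$ queries and stops at its first hit.*

*(a) If $\xi$ is uniform on $\{0,1\}^m$, a hit has probability at most $2N/m$.*

*(b) If $\xi$ is uniform on $[0,1]^m$, a hit with total cost at most $m/(200N)$ has probability at most $1/10$.*

*Proof:* We may assume that the strategy is deterministic.

(a) At each query, order the unexposed coordinates by decreasing $|y_i-\frac12|$, with smaller indices first in a tie. Expose their bits in this order, stopping after the first one that differs from the rounding of $y_i$. That coordinate has error $\frac12+|y_i-\frac12|$. No later coordinate has a larger error, or an equal error with a smaller index. So the bits exposed so far determine the answer.

Each query exposes at most $2$ bits in conditional expectation, and after a hit all $m$ bits are exposed. Markov's inequality gives the claim.

(b) The *pattern* of a run consists of the set $S$ of revealed indices and, for each $i\in S$, the time $t_i$ and sign $\epsilon_i$ of its first appearance. A set of size $s$ has at most $(2N)^s$ patterns.

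Fix a pattern. In a run with this pattern, the answer at time $t$ is unchanged if the norm is taken only over indices with $t_i\le t$. By induction, query $t$ is a fixed function of $(\xi_i:t_i<t)$, and the last query is a fixed function of $\xi_S$.

The cost at time $t_i$ is $\epsilon_i(y_{t_i,i}-\xi_i)-\psi_{t_i}$. Given the coordinates revealed earlier, this is a translate of $\pm\xi_i$. By Fubini's theorem, the set of $\xi_S$ for which these $s$ costs are nonnegative and sum to at most $m/(200N)$ has volume at most $(m/(200N))^s/s!$. Given $\xi_S$, a hit confines each other coordinate to an interval of length $1/50$.

Sum over the patterns and use $m^s/s!\le e^m$. The probability is at most
$$\sum_{s=0}^m\binom ms\frac{(m/100)^s}{s!}\,50^{-(m-s)}\le\Big(\frac{3e}{100}\Big)^m\le\frac1{10}.\qquad∎$$

## B Proof of Lemma 1

*Proof:* Suppose rounds $t,t'$ are separated by variation $\omega$. For $z\in E_t$, we have $F_{t'}(\Pi_{E_{t'}}z)\le F_t(z)+\omega$. Hence $|\phi_t-\phi_{t'}|\le\omega$ and
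$$F_{t'}(\Pi_{E_{t'}}z)-\phi_{t'}\le F_t(z)-\phi_t+2\omega. \tag{4}$$

For a probe $\theta$ in round $t$ of turn $i$, we have $p(\theta)\in E^i$, so $\|z_t-p(\theta)\|+\|F_t-F^i\|_\infty\le\omega_i$. The subgradient inequality for $F_t$ then gives
$$F^i(u)\ge F^i(p(\theta))+\langle G(\theta),u-p(\theta)\rangle-2\omega_i\qquad(u\in\mathcal Z). \tag{5}$$
Taking $u=p_i$ gives $F^i(p(\theta))\le F^i(p_i)+\theta s(\theta)+2\omega_i$. Since $\theta s(\theta)\le o_i$, (4) proves (a). The new anchor is either $p_i$ or the point of a successful probe, so (4) also proves (b).

For (c), the probes $\theta^+$ and $\theta^*$ both failed, and $\theta^+\le\theta^*\le\frac12$. Also $\theta^+-\theta^-\le2^{-J}\le\gamma/4$. The hypothesis gives $\langle G(\theta^*),u-p(\theta^*)\rangle>-9\gamma/4$. Use the Lipschitz property, then (5) at $\theta^+$, then (5) at $\theta^*$:
$$F^i(p(\theta^-))\le F^i(p(\theta^+))+\tfrac\gamma4\le F^i(p(\theta^*))+\tfrac{3\gamma}4+2\omega_i\le F^i(u)+3\gamma+4\omega_i .$$
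Now apply (4). ∎

## C Proof of Lemma 2

*Proof:* A cut keeps the half-space $\langle G(\theta^*),u-\bar y\rangle\le-h$, where
$$h=\langle G(\theta^*),\bar y-p(\theta^*)\rangle+2\gamma\ge(1-\theta^*)s^*+\tfrac32\gamma\ge\tfrac12(\gamma+[s^*]_+).$$
Here we used $\|\bar y-y\|\le\gamma/2$, $\theta^*\le\frac12$ and $s^*>-\gamma$.

Let $\Lambda=\ln(8e/\gamma)=O(L)$. The initial mass is at most $\operatorname{vol}(2\mathbb B)=e^{D\Lambda}\tau$. The mass never increases within an epoch, and just before the last cut it is at least $\tau$. Let $h_1,\dots,h_n$ be the depths of all cuts but the last. Lemma 6 with $\alpha=D/R^2$ gives
$$n\ln\frac e{e-1}\le D\Lambda,\qquad\sum_jh_j^2\le2\Lambda R^2 .$$
Since $D\le2d$ and $h_j\ge\gamma/2$, we get $n\le8\Lambda M$. By Cauchy–Schwarz, $\sum_jh_j\le4\Lambda R\sqrt M$. The last cut has $s^*\le\|y-p(0)\|\le\gamma/2+2R+3R\le6R$. As $R\sqrt M=\gamma\ell^2$, both claims about cuts follow.

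The speed reaches $1/\ell$ within $L$ advances, by doubling. It then reaches $1$ within $\ell$ further advances. ∎

## D Proof of Lemma 3

*Proof:* Let $i<i'$ be turns with gaps in $(4\gamma,8\gamma]$, lying in the spans of two nonconsecutive epochs of scale $\gamma$. We claim that $\bar\omega=\sum_{i\le j<i'}\omega_j$ exceeds $\gamma/6$. Suppose it does not.

Some epoch opens at a turn $i_0$ and is replaced at a turn $i_1$, with $i<i_0<i_1\le i'$. Its center is $c=p_{i_0}$. Let $u$ be the minimizer in (2) for turn $i_0$. By (2), every point of $E^{i_0}$ with gap at most $9\gamma$ lies within $R$ of $u$.

Lemma 1(b) gives $\Delta_j\le8\gamma+4\bar\omega$ for $i\le j\le i'$. Hence $\|c-u\|\le R$. By (4), the projection of $p_{i_1}$ onto $E^{i_0}$ has gap at most $8\gamma+6\bar\omega\le9\gamma$. Thus $\|p_{i_1}-c\|\le\bar\omega+2R\le3R$. So the epoch ended because its mass fell below $\tau$.

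The ball $u+\frac\gamma4\mathbb B$ has mass at least $\tau$. It lies in $c+2R\mathbb B$, and in $E^j+\frac\gamma2\mathbb B$ for all $i_0\le j\le i_1$. Therefore a cut at some turn $j\in[i_0,i_1)$ removed one of its points. We have $F^j(u)-\phi^j\le2\sum_{i_0\le j'<j}\omega_{j'}$. Lemma 1(c), followed by Lemma 1(b), gives $\Delta_{i'}\le3\gamma+6\bar\omega\le4\gamma$. This contradiction proves the claim.

Apply the claim to witness turns of the first, third, fifth, … active epochs. If there are $n$ active epochs, this gives $(\lceil n/2\rceil-1)\gamma/6\le W$. ∎

## E Proof of Lemma 4

*Proof:* Write $r=r(\kappa)$. If $\gamma\le Rr$, then $\gamma\le r$ and $\mu\gamma\le64r^2$, so $\gamma\le64r_\mu(\kappa)$.

Suppose $\gamma>Rr$. If $\kappa<d$, then $M\le R^2/\gamma^2<\kappa$. Otherwise $M\le d\le\kappa$. In both cases $\sqrt M\le\kappa^2r$, so $(\ell/\kappa)^2\le Rr/\gamma<1$. Finally,
$$\gamma(\ell/\kappa)^4\le R^2r^2/\gamma\le\min\{r,\,64r^2/\mu\}\le64r_\mu(\kappa).\qquad∎$$

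## F Proof of Theorem 1

*Proof:* Fix any $k\ge1$. There are at most $T$ turns. Put
$$X=\Gamma+Tr_\mu(k)+kW,\qquad S=\sum_i\Delta_i,\qquad Z=\sum_{\text{advances}}\gamma v^4,$$
where $v$ is the speed at which the advance is made.

*Overshoot.* Within an epoch, $\gamma\ell^2\beta=\gamma\ell v^5/2$ is nondecreasing and starts at no more than $T^{-5}$. An advance raises it by at most $\frac{\gamma\ell}2\cdot5(2v)^4/\ell=40\gamma v^4$. There are at most $T$ epochs, so Lemma 2 gives
$$\sum_io_i=O(L)(1+Z). \tag{6}$$

*Gaps.* The first $L$ turns, together with all turns of gap at most $2^{-L}$, contribute at most $L+1$ to $S$. Every other turn has gap in $(4\gamma,8\gamma]$ for some scale $\gamma$, and lies in the span of an active epoch of that scale. Let $N_\gamma$ count the turns of scale $\gamma$ in its active epochs. Since the scales are visited cyclically,
$$S\le L+1+8L\sum_\gamma\gamma N_\gamma .$$
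Advances at speed $1$ contribute at most $Z$ to $\sum_\gamma\gamma N_\gamma$. Let $k_\gamma=\max\{M,\ell\}$. By Lemmas 2 and 3, the remaining turns of scale $\gamma$ contribute at most
$$O(L)\big(\gamma\min\{T,k_\gamma\}+\min\{\gamma T,k_\gamma W\}\big).$$
By Lemma 4, $\gamma\le64r_\mu(\kappa)$ for all $1\le\kappa<k_\gamma$. Summing over integers $\kappa\le T$ bounds the first term by $1+64\Gamma$. Considering $k<k_\gamma$ and $k\ge k_\gamma$ separately bounds the second by $64Tr_\mu(k)+kW$. Therefore
$$S\le8LZ+O(L^3)X. \tag{7}$$

*Advances.* For an advance in turn $i$ and every $\kappa\ge1$,
$$\gamma v^4\le64r_\mu(\kappa)+2\kappa\pi_i. \tag{8}$$
Indeed, if $v\ge\ell/\kappa$, then $\gamma v^4\le\kappa\gamma v^5/\ell=2\kappa\pi_i$. Otherwise $\gamma v^4\le\min\{\gamma,\gamma(\ell/\kappa)^4\}$, and Lemma 4 applies.

Use (8) with $\kappa_i=\min\{k,1+(i-1)/(32L)\}$. By monotonicity, $\sum_ir_\mu(\kappa_i)\le Tr_\mu(k)+32L\Gamma$. By Lemma 1(b) and summation by parts,
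$$\sum_i\kappa_i\pi_i\le\sum_i\kappa_i(\Delta_i-\Delta_{i+1})+4kW\le1+\frac S{32L}+4kW .$$
Hence $Z\le O(L)X+S/(16L)$. Substituting into (7) gives $S=O(L^3)X$, and then $Z=O(L^2)X$.

By Lemma 1(a) and (6), the regret is at most $J(S+\sum_io_i+4W)=O(L^4)X$. The algorithm does not depend on $k$, so we may take the infimum over $k$. ∎

## G Proof of Lemma 5

*Proof:* The set $\mathcal Z$ has diameter at most $1$. The function $F_t$ is $1$-Lipschitz, and the subgradient $\frac12(\nabla f_t(x_t),1)$ has norm at most $1$.

To check (2), let $(x^\circ,q^\circ)$ be a minimizer, and let $\Delta\le2$ be the excess of $f_t(x)+q$ at a feasible pair $(x,q)$. Strong convexity along the segment between them gives $\mu\|x-x^\circ\|^2\le\Delta$. Also $|q-q^\circ|\le\Delta+\|x-x^\circ\|$. Hence
$$\mu\|(x,q)-(x^\circ,q^\circ)\|^2\le3\Delta+2\Delta^2\le7\Delta .$$
Dividing by $4$ gives (2).

The convex function $Q_t[g_{t-1}(x)]_+-q$ has minimum $-1$. By Lemma 7 and (3),
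$$d_H(E_{t+1},E_t)\le Q_t\delta_t+|Q_{t+1}-Q_t|\le Q_t\Big(\frac32\delta_t+\frac{\chi_t}{4\lambda}\Big).$$
Let $W_Q$ be the sum of the right side over $2\le t\le T$. By subadditivity,
$$\Psi(W)\le\Psi(V_f)+Tr_\mu(k)+kW_Q.$$
Moreover, $4F_t(z_t)\ge f_t(x_t)+Q_t\chi_t$ and $4\phi_t\le f_t(x_{t-1}^\star)$. Theorem 1 now gives
$$\mathrm{REG}'+\sum_{t=2}^TQ_t\chi_t-\lambda W_Q\le4A\big(\Gamma+\Psi(V_f)+Tr_\mu(k)\big).$$
Finally, by (3),
$$\sum_{t=2}^TQ_t\chi_t-\lambda W_Q=\sum_{t=2}^TQ_t\Big(\frac34\chi_t-\frac32\lambda\delta_t\Big)=3\lambda(Q_{T+1}-Q_2).\qquad∎$$

## H Proof of Theorems 2 and 3

*Proof:* For CCP-Q, the regret bound follows from (1) and Lemma 5, because $Q_{T+1}>0$ and $\lambda Q_2=1$.

Since $V_f\le2T$, the right side of Lemma 5 is at most $20AT$. Since $\mathrm{REG}'\ge-T$, we get $\ln(Q_{T+1}/Q_2)\le O(L)$. For $a\in[0,1]$ and $b\in[0,\frac12]$,
$$\ln(1+a-b)\ge\ln(1+a)+\ln(1-b)\ge a/2-2b.$$
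Applied to (3), this gives $\sum_t\chi_t/(8\lambda)-V_g\le O(L)$. The violation bound follows from (1).

For CCP-D, condition (2) follows from Assumption 2. Lemma 7 gives $W\le V_f+V_g/\rho$, and $W\le V_f$ if $V_g=0$. Also $\phi_t\le f_t(x_{t-1}^\star)$ and $\chi_t=0$. Both bounds follow from Theorem 1, subadditivity and (1). ∎

## I Proof of Theorem 4

*Proof:* We hide many independent search problems in one convex loss and use the constraint to send the learner to each in turn.

*Construction.* Let $q=\lfloor d/2\rfloor$ and $m_0=d-q-1$. Then $q-1\ge d/5$ and $m_0\ge d/4$. Put $\varepsilon=T^{-5/d}$. A maximal $\varepsilon$-separated subset of the unit sphere in $\mathbb R^q$ projects to an $\varepsilon$-cover of the unit ball in $\mathbb R^{q-1}$. It therefore has at least $\varepsilon^{-(q-1)}\ge T$ points $e_1,e_2,\dots$.

For $\|w\|\le1$, let $\psi_j(w)=(1-\langle e_j,w\rangle)/\eta\ge0$, and call $\{\psi_j<1\}$ *cap $j$*. Its points satisfy $\|w-e_j\|<\sqrt{2\eta}=\varepsilon/2$, so the caps are disjoint.

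Choose a block length $b$, a dimension $m\le m_0$ and independent hidden vectors $\xi_j$ as follows.

- If $400\le k<d$, let $b=\lfloor k/400\rfloor$ and $m=80b$, with $\xi_j$ uniform on $\{0,1\}^m$.
- Otherwise, let $b=\lfloor k\rfloor$ and $m=\min\{m_0,b\}$, with $\xi_j$ uniform on $[0,1]^m$.

In both cases $k/800\le b\le k$. For an integer $n$ with $1\le n\le T/b$ and for $y\in[0,1]^m$, define the convex function
$$\varphi(w,y)=\max_{j\le n}\big[\|y-\xi_j\|_\infty-\psi_j(w)\big]_+ .$$
Term $j$ vanishes outside cap $j$, and $\varphi(e_j,\xi_j)=0$. Where $\varphi=0$, the oracle uses the subgradient $0$. Elsewhere it uses the active affine piece with the smallest coordinate index. Let $j(t)=\min\{n,\lceil t/b\rceil\}$.

*Claim.* For a universal $c_0>0$, any algorithm that makes one first-order query $(w_t,y_t)$ to $\varphi$ per round satisfies
$$\mathbb E\sum_{t\le nb}\Big[\psi_{j(t)}(w_t)+\frac{\varphi(w_t,y_t)}{\sqrt m\,r(k)}\Big]\ge c_0nb. \tag{9}$$

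Consider only the first $nb$ rounds. At most $n/4$ caps receive more than $4b$ queries. Condition on the algorithm's randomness and on all hidden vectors except $\xi_j$. Answers outside cap $j$ do not depend on $\xi_j$, so the first $4b$ queries in cap $j$, stopped at a hit, form a strategy for Lemma 8. Call the cap *lucky* if the event in the relevant part of that lemma occurs. This has probability at most $1/10$. So in expectation at least $n/2$ caps are unlucky and receive at most $4b$ queries.

Fix such a cap $j$. If at least half the rounds of block $j$ have $\psi_j>1/200$, they contribute at least $b/400$ to the first sum in (9). Otherwise at least half have $\psi_j\le1/200$, and each of these is a hit or costs more than $1/200$.

- With binary $\xi_j$ there is no hit. So the total cost in the cap is at least $b/400$, while $\sqrt m\,r(k)\le1$.
- With continuous $\xi_j$, the total cost is at least $m/(800b)$, whether or not there is a hit. Here $\sqrt m/b^2=\Omega(r(k))$, because either $k<400$, or $k\ge d$ and $m\ge d/4$.

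In every case the cap contributes $\Omega(b)$ to (9). The blocks are disjoint, as are the caps, so the claim follows. By averaging, for each algorithm (9) also holds for some fixed $\xi_1,\dots,\xi_n$.

*The loss.* Given $0<U\le Tr_\mu(k)$ and a small universal constant $c_1$, set $\sigma=c_1\eta U/(Tr(k))\le1$. Let $\mathcal X$ consist of the points
$$x=\tfrac16\big(\sigma w,\ \sigma y/\sqrt m,\ \zeta\big),\qquad\|w\|\le1,\quad y\in[0,1]^m,\quad\zeta\in[0,1],$$
padded with zeros to dimension $d$. Its diameter is at most $1$. Define
$$f(x)=\frac1{48}\Big(\frac{\sigma\eta}{\sqrt m}\varphi(w,y)+\zeta\Big)+\mu\|x\|^2,\qquad \hat f_t(x)=f(x)+\frac{\sigma\eta\,r(k)}{48}\psi_{j(t)}(w).$$
Both take values in $[0,1]$ and have Lipschitz constant at most $(\sqrt3+1)/8+\sqrt3/3<1$. Everything except $\varphi$ is known to the learner, so the claim applies. At $(w,y,\zeta)=(e_{j(t)},\xi_{j(t)},0)$, both functions are at most $\mu\sigma^2$. By the choice of $\sigma$,
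$$\sigma\eta\,r(k)T=c_1\eta^2U,\qquad\mu\sigma^2T\le c_1^2\eta^2U. \tag{10}$$

*Part (a).* Take $n=\lfloor T/b\rfloor$, $U=\min\{Tr_\mu(k),kV/\rho\}$ and $f_t=f$. Let
$$g_t(x)=a\eta\,\psi_{j(t)}(w)-\rho\zeta,\qquad a=\frac{bV}{2T}\le\frac12 .$$
This constraint is affine, is bounded by $1$, has Slater margin $\rho$, and has $V_g\le2an\le V$. The point $(e_{j(t)},\xi_{j(t)},0)$ is feasible. Hence
$$\mathrm{REG}\ge\frac1{48}\sum_t\Big(\frac{\sigma\eta}{\sqrt m}\varphi(w_t,y_t)+\zeta_t\Big)-c_1^2\eta^2U,\qquad \mathrm{VIO}+\rho\sum_t\zeta_t\ge a\eta\sum_t\psi_{j(t)}(w_t).$$
Since $nb\ge T/2$, one of the two sums in (9) has expectation at least $c_0T/4$.

If it is the second, (10) gives $\mathbb E\,\mathrm{REG}\ge(c_0c_1/192-c_1^2)\eta^2U$.

If it is the first, then $\mathbb E\,\mathrm{VIO}+\rho\,\mathbb E\sum_t\zeta_t\ge2c_2\eta kV$, where $c_2=c_0/12800$. So either $\mathbb E\,\mathrm{VIO}\ge c_2\eta kV$, or $\rho>0$ and $\mathbb E\sum_t\zeta_t\ge c_2\eta U$. In the latter case, $\mathbb E\,\mathrm{REG}\ge(c_2/48-c_1^2)\eta^2U$. A small enough $c_1$ proves (a).

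*Parts (b) and (c).* Take $g_t\equiv-1$ and $f_t=\hat f_t$. Every round now has nonnegative regret, so (9) and (10) give
$$\mathbb E\,\mathrm{REG}\ge\frac{nb}T\Big(\frac{c_0c_1}{48}-c_1^2\Big)\eta^2U .$$
For (b), take $n=\lfloor T/b\rfloor$ and $U=\min\{Tr_\mu(k),kV\}$. Then $V_f\le n\sigma r(k)/24\le c_1kV/(24b)\le V$ for small $c_1$. For (c), take $n=1$ and $U=Tr_\mu(k)$. Then $V_f=0$, and $b\ge k/800$ gives the bound. ∎

## J Proof of Corollary 1

*Proof:* Part (i) follows from Theorems 2 and 3, by choosing the variant that attains the minimum in $\mathcal R(k)$.

For (ii), $d\ge\ln T$ gives $\eta\ge e^{-10}/8$. Let $R^*$ be the algorithm's worst expected regret over the class. It suffices to bound each term of $\mathcal R(k)$ by $O(L)R^*$.

First, $\Gamma\le(1+\ln T)\max_{j\le T}j\,r_\mu(j)=O(L)R^*$ by Theorem 4(c).

For $0<V\le T$, let $k^*(V)=\sup\{\kappa\ge1:\kappa V\le Tr_\mu(\kappa)\}$, which is at most $T/V$. Letting $\kappa$ decrease to $k^*(V)$ in the definition of $\Psi$ shows that $\Psi(V)\le2k^*(V)V$.

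Next consider $\Psi(V_f)$. If $V_f\le r_\mu(T)$, then $\Psi(V_f)\le2Tr_\mu(T)\le2\Gamma$. Otherwise $k^*(V_f)\le T$. Applying Theorem 4(b) to each $\kappa$ in the set defining $k^*(V_f)$ gives $R^*=\Omega(k^*(V_f)V_f)=\Omega(\Psi(V_f))$.

Finally, for small $c'$, Theorem 4(a) gives
$$R^*=\Omega\big(\min\{Tr_\mu(\kappa),\,\kappa V_g/\rho\}\big)\qquad\text{for all }\kappa\in[k,T/V_g].$$
If $kV_g/\rho\ge Tr_\mu(k)$, take $\kappa=k$. Otherwise $k\le k^*(V_g/\rho)\le T/V_g$. Taking the supremum over $\kappa\ge k$ in the set defining $k^*(V_g/\rho)$ then gives $R^*=\Omega(\Psi(V_g/\rho))$. ∎
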